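\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\Lh}{\hat{\mathcal{L}}}
\newcommand{\wb}{\overline{w}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof that Late Learning Rate Decay\\ Selects the Minimum Norm Solution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
What drives a long phase of training at a large learning rate towards the minimum
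norm solution? Ren, Ma and Ying established this behavior for the effective dynamics
of label noise SGD in the model $y=\|w\|^\gamma w^\top x$. We give a one-page proof of
their theorem, with the same differential inequality, exponential convergence, and
probability $1-\exp(-\Omega(nd))$ for $n$ samples in dimension $d$. The geometric part
is one comparison of distances. The probabilistic part is one Chernoff bound, for a
variable whose law follows from symmetry. The argument also extends exponential
convergence from $\gamma>1/2$ to all $\gamma>0$, and it replaces ``sufficiently large
$n$ and $d$'' by the sharp condition $n>\gamma+2$.
\end{abstract}

\section{INTRODUCTION}

Keeping the learning rate of stochastic gradient descent (SGD) large after the training
loss has stabilized often lowers the final testing loss. \citet{ren2024} explain this
in a linear regression model reparametrized by $\alpha=\|w\|^\gamma w$, where $\gamma$
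plays the role of depth. In their account, SGD reaches the manifold of training minima
(Phase~I), drifts along it while the learning rate stays large (Phase~II), and settles
once the learning rate decays (Phase~III). Their main result, Theorem~3.4, concerns
Phase~II: with high probability, the drift leads to the minimum $L^2$-norm solution.

We prove this theorem from three observations:
\begin{itemize}[leftmargin=*]
\item Up to a scalar, the Jacobian of the reparametrization stretches the radial
direction by $1+\gamma$ and shortens no vector. This alone bounds the radial speed of
the drift.
\item On the manifold, the sharpness of the training loss depends only on $\|w\|$. So
does the coefficient of the drift, whose sign need only be checked at the minimum norm
solution.
\item At that point the coefficient is exactly a weighted difference of two independent
chi-squared variables.
\end{itemize}

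\subsection{Contribution}
\begin{itemize}[leftmargin=*]
\item We give a short, self-contained proof of Theorem~3.4 of \citet{ren2024}, and a
short derivation of the equation it concerns. Neither uses a lemma of that paper or an
estimate from random matrix theory.
\item We obtain exponential convergence for every $\gamma>0$, with an explicit failure
probability valid for all $d>n>\gamma+2$.
\item We show that the hypotheses are necessary. In particular, the case $\gamma=0$,
which the original statement includes, has to be removed.
\end{itemize}

\subsection{Related Works}

\paragraph*{Late Learning Rate Decay.}
The model, its effective dynamics and the convergence theorem are due to
\citet{ren2024}, and theirs is the only earlier proof that we know of. We keep their
plan of showing that the drift coefficient is positive and then tracking $\|w(t)\|$.

\paragraph*{Label Noise and Sharpness.}
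\citet{blanc2020} and \citet{damian2021} showed that label noise penalizes sharpness.
\citet[Corollary~5.2]{li2022} identified the limit of vanishing learning rate as the
gradient flow of the Hessian trace on the minima manifold, and \citet{ren2024} remark
that their dynamics agree with this flow. Our derivation of the dynamics takes the same
viewpoint; what we add is that the trace is a function of the norm. Global convergence
of the flow is known for diagonal networks \citep{li2022}, certain two-layer networks
\citep{gatmiry2024} and matrix sensing \citep{stephanovitch2026}. Those results
concern other parametrizations.

\paragraph*{Gaussian Symmetry.}
Our computation of the law of the coefficient is an instance of the classical
independence between the span and the Gram matrix of a Gaussian sample
\citep{james1954}. The tail estimate is the usual Chernoff argument for chi-squared
variables, as in \citet{laurent2000}. We prove what we need of both.

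\section{MOTIVATING OBSERVATIONS}

The original proof computes more than the theorem requires. It writes out the projector
onto the tangent space, although only the length of one projected vector matters. It
bounds the data matrix in every direction, although all points of the manifold project
onto a single ray in the span of the data. Table~\ref{tab} lists what is saved by
working with that one length and that one ray.

\begin{table}[ht]
\centering\small
\begin{tabular}{@{}p{0.18\textwidth}p{0.43\textwidth}p{0.31\textwidth}@{}}
\toprule
Step & \citet{ren2024} & This paper\\
\midrule
Effective drift & Expansion of the gradient, averaged and projected term by term
(their Appendix~B.1) & Derivative of the one-variable function \eqref{eq:trace}\\[2pt]
Minimum norm solution & Parametrization of the manifold and a KKT system
(their Proposition~B.3 and Lemma~B.4) & Pythagoras' theorem \eqref{eq:pyth}\\[2pt]
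Radial speed & Explicit projector and two Sherman--Morrison inversions &
Comparison of two distances \eqref{eq:dist}\\[2pt]
Sign of the drift & Operator norm bound for random matrices and a normal approximation
(their Lemmas~B.5 and~B.6) & Exact law \eqref{eq:law} and Markov's inequality\\[2pt]
Exponential rate & Linearization, for $\gamma>1/2$ &
$x^{2\gamma+2}\le x$ on $[0,1]$, for $\gamma>0$\\
\bottomrule
\end{tabular}
\caption{The steps of the two proofs.}\label{tab}
\end{table}

\section{THE REPARAMETRIZED MODEL}

\subsection{Model Settings}

Fix $\gamma>0$, integers $d>n\ge1$, and a ground truth $w^*\in\R^d\setminus\{0\}$. We
write $\|\cdot\|$ for the Euclidean norm, $\|\cdot\|_F$ for the Frobenius norm, and
$\overline v=v/\|v\|$. The map $\alpha(w)=\|w\|^\gamma w$ is a homeomorphism of $\R^d$,
smooth away from the origin. Put $\alpha^*=\alpha(w^*)$. The data matrix
$X=(x_1,\dots,x_n)$ has independent $\N(0,I_d)$ columns, the labels are
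$y=X^\top\alpha^*$, and the training loss is
\[
\Lh(w)=\frac1{2n}\|X^\top\alpha(w)-y\|^2 .
\]
Let $\X$ be the column space of $X$, let $P_X$ be the orthogonal projection onto it,
and put $\alpha_X^*=P_X\alpha^*$. Almost surely $X$ has rank $n$ and
$\alpha_X^*\ne0$, which we assume from now on. The \emph{minima manifold}
\[
\M=\{w:\Lh(w)=0\}=\{w:P_X\alpha(w)=\alpha_X^*\}
\]
is closed and avoids the origin. The Jacobian of $\alpha$ at $w$ is $\|w\|^\gamma J$,
where
\begin{equation}\label{eq:J}
J=I+\gamma\,\wb\,\wb^\top,\qquad J\wb=(1+\gamma)\wb,\qquad
\|v\|\le\|Jv\|\le(1+\gamma)\|v\|\quad(v\in\R^d).
\end{equation}
Hence $\M$ is smooth, with normal space $J\X$ at $w$. Let $\Pi_w$ denote the orthogonal
projection onto the tangent space $(J\X)^\perp$.

Define $w^\dagger\in\M$ by $\alpha(w^\dagger)=\alpha_X^*$. Throughout, $r=\|w\|$ and
$\rho=\|w^\dagger\|$, so that $\|\alpha_X^*\|=\rho^{1+\gamma}$. By Pythagoras' theorem,
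\begin{equation}\label{eq:pyth}
\dist(\alpha(w),\X)^2=\|\alpha(w)-\alpha_X^*\|^2=r^{2\gamma+2}-\rho^{2\gamma+2}
\qquad(w\in\M).
\end{equation}
In particular, $w^\dagger$ is the unique point of $\M$ of minimum norm.

\subsection{Main Results}

\paragraph{Effective Dynamics.}
Let $\eta_L>0$ be the learning rate and $\sigma^2>0$ the variance of the label noise.
\citet{ren2024} model Phase~II by averaging the gradient, to second order, over
stationary fluctuations normal to $\M$. Precisely, if $q_w$ is the Taylor polynomial of
degree two of $\Delta\mapsto\nabla\Lh(w+\Delta)$, their \emph{effective dynamics} on
$\M$ are
\begin{equation}\label{eq:def}
\dot w=-\Pi_w\,\E[q_w(\Delta)],\qquad
\Delta\sim\N\Big(0,\frac{\sigma^2\eta_L}{2}(I-\Pi_w)\Big).
\end{equation}
Their theorem is stated for the following closed form, which is their Lemma~3.3.

\begin{lemma}\label{lem:dyn}
The dynamics \eqref{eq:def} coincide with
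\begin{equation}\label{eq:ode}
\dot w=-\frac{\sigma^2\eta_L\gamma}{2}\,r^{2\gamma-1}\,C(w)\,\Pi_w\wb,\qquad
C(w)=\frac1n\Big(\|X\|_F^2-(\gamma+2)\|X^\top\wb\|^2\Big).
\end{equation}
\end{lemma}

\paragraph{Convergence.}
Wherever $C$ is positive, \eqref{eq:ode} descends the norm along $\M$. With high
probability this holds on all of $\M$, which leads to the main result.

\begin{theorem}\label{thm:main}
Let $\gamma>0$ and $d>n>\gamma+2$, and put $\epsilon=1-(\gamma+2)/n$. With probability
at least
\begin{equation}\label{eq:prob}
1-\exp\Big(-\frac{\epsilon^2nd}{32(\gamma+2)}\Big),
\end{equation}
the following holds for every $w(0)\in\M$. The solution of \eqref{eq:ode} exists for
all $t\ge0$ and converges to $w^\dagger$. The constant
$\underline C=\inf_{t\ge0}C(w(t))/d$ is at least $\epsilon/2$, and $r(t)=\|w(t)\|$
satisfies
\begin{equation}\label{eq:ineq}
\dot r\le-B\big(r^{2\gamma-1}-r^{-3}\|\alpha_X^*\|^2\big),\qquad
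B=\frac{\sigma^2\eta_L\gamma\,\underline C\,d}{2(1+\gamma)^2}.
\end{equation}
Moreover, with $m=\min\{\rho^{2\gamma-2},\,r(0)^{2\gamma-2}\}$,
\begin{equation}\label{eq:rate}
0\le r(t)-\rho\le(r(0)-\rho)\,e^{-mBt}.
\end{equation}
In particular, $\|w(t)\|-\|w^\dagger\|\le\delta$ after time
$O\big(\frac{\log\delta^{-1}}{\sigma^2\eta_L\underline Cd}\big)$ as $\delta\to0$, with
an implied constant depending only on $\gamma$, $\rho$ and $r(0)$.
\end{theorem}

Since $n\ge\lfloor\gamma\rfloor+3$, the number $\epsilon$ is bounded below by a
positive constant depending only on $\gamma$. Thus \eqref{eq:prob} is
$1-\exp(-\Omega(nd))$.

\begin{remark}\label{rem}
Theorem~\ref{thm:main} relates to Theorem~3.4 of \citet{ren2024} as follows.
\begin{enumerate}[label=(\alph*),leftmargin=*]
\item \emph{Excluded cases.} The original theorem fails for $\gamma=0$. It also fails
for $n\le\gamma+2$, where with probability at least $1/n$ no nonconstant trajectory
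converges to $w^\dagger$; the original proof assumes that $n$ and $d$ are sufficiently
large. The condition $w^*\ne0$ is implicit there, and without it the exponential rate
fails for $\gamma>1$.
\item \emph{Two misprints.} The printed statement refers to the population loss and
defines $\underline C$ without the division by $d$. Its proof uses the training loss
and divides by $d$, and we follow the proof. Without the division, \eqref{eq:ineq}
would be false for large $d$.
\item \emph{The implied constant.} The original statement leaves it unspecified. The
scale factor $r^{2\gamma-2}$ that gives rise to $m$ is present in the true rate.
Applying \eqref{eq:rate} again once $r\le2\rho$ shows that $r(0)$ contributes only an
additive term to the time, independent of $\delta$.
\item \emph{Deterministic data.} Convergence, \eqref{eq:ineq} and \eqref{eq:rate} use
only $C(w^\dagger)>0$. This is implied by the condition
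$\|X\|_F^2>(\gamma+2)\|X\|_{\mathrm{op}}^2$ on which the original proof rests.
\end{enumerate}
\end{remark}

Appendix~\ref{app:main} proves the lemma and the theorem. Appendix~\ref{app:rem}
justifies the negative claims in the remark and is not needed for either proof.

\section{DISCUSSIONS}

In this model, label noise prefers small norm because the sharpness is a function of
the norm on the minima manifold. That function is strictly increasing with high
probability when $n>\gamma+2$. With fewer samples it can decrease near $\rho$, and the
minimum norm solution then repels the dynamics.

Like the original theorem, Theorem~\ref{thm:main} is a statement about the effective
dynamics. It does not bound their distance from discrete SGD at a fixed learning rate.
The results of \citet{ren2024} on Phases~I and~III are separate statements, which we
neither use nor reprove.

\begin{thebibliography}{9}\small

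\bibitem[Blanc et~al.(2020)]{blanc2020}
G.~Blanc, N.~Gupta, G.~Valiant and P.~Valiant.
Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like
process. In \emph{Conference on Learning Theory}, 2020.

\bibitem[Damian et~al.(2021)]{damian2021}
A.~Damian, T.~Ma and J.~D.~Lee.
Label noise SGD provably prefers flat global minimizers.
In \emph{Advances in Neural Information Processing Systems}, 2021. arXiv:2106.06530.

\bibitem[Gatmiry et~al.(2024)]{gatmiry2024}
K.~Gatmiry, Z.~Li, S.~J.~Reddi and S.~Jegelka.
Simplicity bias via global convergence of sharpness minimization.
arXiv:2410.16401, 2024.

\bibitem[James(1954)]{james1954}
A.~T.~James.
Normal multivariate analysis and the orthogonal group.
\emph{Annals of Mathematical Statistics}, 25(1):40--75, 1954.

\bibitem[Laurent and Massart(2000)]{laurent2000}
B.~Laurent and P.~Massart.
Adaptive estimation of a quadratic functional by model selection.
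\emph{Annals of Statistics}, 28(5):1302--1338, 2000.

\bibitem[Li et~al.(2022)]{li2022}
Z.~Li, T.~Wang and S.~Arora.
What happens after SGD reaches zero loss? A mathematical framework.
In \emph{International Conference on Learning Representations}, 2022. arXiv:2110.06914.

\bibitem[Ren et~al.(2024)]{ren2024}
Y.~Ren, C.~Ma and L.~Ying.
Understanding the generalization benefits of late learning rate decay.
In \emph{International Conference on Artificial Intelligence and Statistics},
PMLR 238:4465--4473, 2024. arXiv:2401.11600.

\bibitem[St\'ephanovitch and Stromme(2026)]{stephanovitch2026}
A.~St\'ephanovitch and A.~Stromme.
Label noise improves implicit regularization in linear networks for matrix sensing.
arXiv:2612.13581, 2026.

\end{thebibliography}

\appendix

\section{PROOFS OF THE MAIN RESULTS}\label{app:main}

Both proofs use the constraint $X^\top\alpha(w)=y$ in the form
\begin{equation}\label{eq:ray}
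X^\top\wb=r^{-1-\gamma}\,y\qquad(w\in\M).
\end{equation}

\subsection{Proof of Lemma~\ref{lem:dyn}}

The residuals vanish on $\M$, so there the Hessian $H=\nabla^2\Lh$ equals
$\frac1n r^{2\gamma}JXX^\top J$. From $J^2=I+\gamma(\gamma+2)\wb\,\wb^\top$ and
\eqref{eq:ray} we get, on $\M$,
\begin{equation}\label{eq:trace}
\tr H=F(r):=\frac1n\Big(\|X\|_F^2\,r^{2\gamma}+\gamma(\gamma+2)\|y\|^2r^{-2}\Big),
\qquad F'(r)=2\gamma\,r^{2\gamma-1}C(w).
\end{equation}
Fix $w\in\M$. Since $\nabla\Lh(w)=0$ and $\E\Delta=0$, only the quadratic term of $q_w$
contributes to its mean:
\[
\E[q_w(\Delta)]=\frac12\nabla_z\E\big[\Delta^\top H(z)\Delta\big]\Big|_{z=w}
=\frac{\sigma^2\eta_L}{4}\,\nabla_z\big[\tr H(z)-\tr(\Pi_wH(z))\big]\Big|_{z=w}.
\]
The function $z\mapsto\tr(\Pi_wH(z))$ is nonnegative on $\M$, where $H$ is positive
semidefinite. It vanishes at $z=w$, because $\Pi_wJX=0$. Its tangential gradient at $w$
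is therefore zero. By \eqref{eq:trace}, the tangential gradient of $\tr H$ is
$F'(r)\Pi_w\wb$. So \eqref{eq:def} reads
$\dot w=-\frac14\sigma^2\eta_LF'(r)\Pi_w\wb$, which is \eqref{eq:ode}. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

By \eqref{eq:ray} and $r\ge\rho$, we have $C(w)\ge C(w^\dagger)$ on $\M$. It therefore
suffices to prove the claims about the trajectory when $C(w^\dagger)>0$, and to show
that $C(w^\dagger)\ge\epsilon d/2$ with probability at least \eqref{eq:prob}.

\paragraph{Convergence.}
The length $\|\Pi_wv\|$ is the distance from $v$ to the normal space $J\X$. Hence, by
\eqref{eq:J} and \eqref{eq:pyth},
\begin{equation}\label{eq:dist}
(1+\gamma)\|\Pi_w\wb\|=\dist(J\wb,J\X)\ge\dist(\wb,\X)=\sqrt{1-(\rho/r)^{2\gamma+2}}.
\end{equation}
Suppose $C(w^\dagger)>0$. The right side of \eqref{eq:ode} is a smooth tangent vector
field on $\M$, and along its trajectories
\begin{equation}\label{eq:rdot}
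\dot r=\wb^\top\dot w
=-\frac{\sigma^2\eta_L\gamma}{2}\,r^{2\gamma-1}\,C(w)\,\|\Pi_w\wb\|^2 .
\end{equation}
This is nonpositive, so the solution stays in the compact set $\M\cap\{r\le r(0)\}$ and
exists for all $t\ge0$. Inserting \eqref{eq:dist} and $C(w(t))\ge\underline Cd$, and
then using $\rho\le r\le r(0)$, we obtain
\[
\dot r\le-B\,r^{2\gamma-1}\big(1-(\rho/r)^{2\gamma+2}\big)
\le-B\,r^{2\gamma-1}(1-\rho/r)\le-mB\,(r-\rho).
\]
The first inequality is \eqref{eq:ineq}, and integrating the last gives
\eqref{eq:rate}. Then $\alpha(w(t))\to\alpha_X^*$ by \eqref{eq:pyth}, so
$w(t)\to w^\dagger$.

\paragraph{The Law of $C(w^\dagger)$.}
Let $u=\overline{P_X\alpha^*}$ be the direction of $w^\dagger$, and put
\[
Z=nC(w^\dagger)=\|X\|_F^2-(\gamma+2)\|X^\top u\|^2 .
\]
The value of $Z$ is unchanged if $\alpha^*$ is rescaled, or if $X$ and $\alpha^*$ are
rotated together. As the law of $X$ is rotation invariant, $Z$ has the same law for
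every $\alpha^*\ne0$. We may therefore compute this law with $\alpha^*\sim\N(0,I_d)$
independent of $X$.

The columns of $Q=X(X^\top X)^{-1/2}$ form an orthonormal basis of $\X$. Given $X$, the
vector $Q^\top\alpha^*$ is $\N(0,I_n)$, so its direction $v$ is independent of $X$.
Also $u=Qv$, whence $\|X^\top u\|=\|(X^\top X)^{1/2}v\|=\|Xv\|$. Condition on $v$ and
extend it to an orthonormal basis $v_1=v,v_2,\dots,v_n$ of $\R^n$. The vectors
$g_i=Xv_i$ are independent $\N(0,I_d)$, and $\|X\|_F^2=\sum_i\|g_i\|^2$. Thus
\begin{equation}\label{eq:law}
Z\ \overset{\mathrm{law}}{=}\ \sum_{i=2}^n\|g_i\|^2-(\gamma+1)\|g_1\|^2 .
\end{equation}

\paragraph{The Tail Bound.}
Take $\lambda=\epsilon/(8(\gamma+2))$, so that $2\lambda(\gamma+1)<1/4$. Recall that
$\E e^{-s\|g_i\|^2}=(1+2s)^{-d/2}$ for $s>-1/2$, and that $\log(1+x)\ge x-x^2$ for
$x\ge-1/2$. Since $n-\gamma-2=\epsilon n$ and $n-1+(\gamma+1)^2\le(\gamma+2)n$,
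\begin{align*}
\log\E e^{-\lambda Z}
&=-\frac{(n-1)d}{2}\log(1+2\lambda)-\frac d2\log\big(1-2\lambda(\gamma+1)\big)\\
&\le-\lambda\epsilon nd+2\lambda^2(\gamma+2)nd=-\tfrac34\lambda\epsilon nd .
\end{align*}
Markov's inequality now gives
\[
\mathbb P\big(C(w^\dagger)\le\epsilon d/2\big)
\le e^{\lambda\epsilon nd/2}\,\E e^{-\lambda Z}\le e^{-\lambda\epsilon nd/4}
=\exp\Big(-\frac{\epsilon^2nd}{32(\gamma+2)}\Big),
\]
as required. \qed

\section{PROOFS FOR REMARK~\ref{rem}}\label{app:rem}

\paragraph{The Case $\gamma=0$.}
The right side of \eqref{eq:ode} vanishes, so every point of the affine space $\M$ is
stationary. This space has dimension $d-n\ge1$.

\paragraph{The Case $n\le\gamma+2$.}
The derivations of \eqref{eq:rdot} and \eqref{eq:law} hold for all $1\le n<d$. With
probability $1/n$, the vector $g_1$ is strictly the longest of $g_1,\dots,g_n$, and
then the right side of \eqref{eq:law} is negative. So $C(w^\dagger)<0$ with probability
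at least $1/n$. On this event, \eqref{eq:rdot} gives $\dot r\ge0$ near $w^\dagger$.
Since $r\ge\rho$, a trajectory converging to $w^\dagger$ must reach it in finite time.
But $w^\dagger$ is an equilibrium, since its direction $u=Ju/(1+\gamma)$ lies in the
normal space $J\X$ at $w^\dagger$. By uniqueness of solutions, the trajectory is
constant.

\paragraph{The Case $w^*=0$.}
Here $\M=\X^\perp$ and $w^\dagger=0$. Away from the origin, $\Pi_w\wb=\wb$ and
$C=\|X\|_F^2/n$, so $\dot r=-(1+\gamma)^2B\,r^{2\gamma-1}$. Thus \eqref{eq:ineq} holds
while $r>0$, and $r$ tends to zero. It does so in finite time for $\gamma<1$,
exponentially for $\gamma=1$, and only like $t^{-1/(2\gamma-2)}$ for $\gamma>1$.

\paragraph{The Size of the Rate.}
The upper bound in \eqref{eq:J} gives
$\dist(J\wb,J\X)\le(1+\gamma)\dist(\wb,\X)$, that is,
$\|\Pi_w\wb\|^2\le1-(\rho/r)^{2\gamma+2}$. Also $C\le\|X\|_F^2/n$. With
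$B'=\sigma^2\eta_L\gamma\|X\|_F^2/(2n)$, equation \eqref{eq:rdot} and Bernoulli's
inequality yield
\[
\dot r\ge-B'\big(r^{2\gamma-1}-r^{-3}\|\alpha_X^*\|^2\big)
\ge-(2\gamma+2)B'\,r^{2\gamma-2}(r-\rho).
\]
Since $\E B'=\sigma^2\eta_L\gamma d/2$, the coefficient in \eqref{eq:ineq} cannot be of
order $d^2$, as it would be if $\underline C$ were not divided by $d$. Finally, on the
event of Theorem~\ref{thm:main}, the instantaneous rate $-\dot r/(r-\rho)$ of a
nonconstant trajectory lies between $B\,r^{2\gamma-2}$ and
$(2\gamma+2)B'\,r^{2\gamma-2}$. The factor $r^{2\gamma-2}$ therefore cannot be dropped.

\end{document}
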